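# Spurious Limits and Sharp Tolerances for the Inexact Smoothing-Regularization Approach to Mathematical Programs with Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

We determine how accurately one has to solve the subproblems in the smoothing-regularization approach of Achtziger et al. (2013) to mathematical programs with vanishing constraints (MPVC). Let $\varepsilon_k>0$ be the smoothing parameter, $t_k\ge\varepsilon_k$ the regularization level, and $\tau_k>0$ the KKT tolerance, all tending to zero. We prove that limits satisfying the MPVC-MFCQ are weakly stationary for every MPVC if and only if $\tau_k=o(\sqrt{t_k/\varepsilon_k-1})$. They are T-stationary for every MPVC if and only if, in addition, $\tau_k=o(t_k/\sqrt{\varepsilon_k})$. For the original choice $t_k=\varepsilon_k$, no positive tolerances are sufficient: the strictly feasible set is cut along $G_i=1$, and minimizers of the logarithmic barrier function can converge to nonstationary points on the cut. For $\varepsilon_k=t_k^2$, all tolerances tending to zero are sufficient for T-stationarity. This is impossible for a convergent regularization by $C^1$ inequalities that keeps $H_i\ge0$ as a separate constraint.

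## 1. Introduction

This note concerns the mathematical program with vanishing constraints

$$
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & g(z)\le 0,\quad h(z)=0,\\
& H_i(z)\ge 0,\quad G_i(z)H_i(z)\le 0,\quad i=1,\dots,l,
\end{aligned}\tag{1}
$$

with continuously differentiable data $f:R^n\to R$, $g:R^n\to R^m$, $h:R^n\to R^p$, and $G,H:R^n\to R^l$.

Problem (1) was introduced in [1] as a model for topology design. Since it tends to violate the standard constraint qualifications, it is usually replaced by a sequence of more regular programs. The smoothing-regularization approach of Achtziger, Hoheisel, and Kanzow [2] merges the two constraints of index $i$ into one smooth inequality $r_{\varepsilon,i}(z)\le\varepsilon$. Limits of exact stationary points are strongly stationary under the VC-LICQ and a condition on the iterates called asymptotic nondegeneracy [2]. Hu, Chen, Zhu, and Zhang [3] weakened the VC-LICQ to the VC-MFCQ.

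A solver returns only approximate stationary points, and it does not enforce asymptotic nondegeneracy. For complementarity constraints, Kanzow and Schwartz [4] showed that several relaxation methods lose their convergence properties when the subproblems are solved inexactly. The corresponding study for (1) is due to Hoheisel et al. [5]. Under the MPVC-MFCQ, the global regularization of [6, 7] has T-stationary limits if the tolerance is $O(t_k)$, where $t_k$ is the regularization parameter [5, Theorem 3.1]. The local regularization allows any tolerances tending to zero, but then guarantees only weak stationarity [5, Theorem 3.6]. More recent methods for complementarity constraints change the type of subproblem, using disjunctive programs [8] or smooth penalty functions [9]. The approach of [2] is not among the four schemes treated in [5], and to our knowledge its inexact behavior has not been studied.

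We ask what this approach converges to when it is carried out inexactly. To answer the question, we separate the two roles of $\varepsilon$ and consider $r_{\varepsilon,i}(z)\le t$ with $t\ge\varepsilon$. Our results hold for a class of smoothing functions that includes the one in [2].

1. Under the MPVC-MFCQ, we give necessary and sufficient conditions on $(\varepsilon_k,t_k,\tau_k)$ for weakly stationary and for T-stationary limits (Theorem 11).
2. For the original choice $t=\varepsilon$, no positive tolerances guarantee even weak stationarity. Under Mangasarian-Fromovitz-type conditions, strictly feasible iterates approximate a different MPVC, with artificial bounds $G_i\le1$ or $G_i\ge1$ (Theorem 12). A problem with one weakly stationary point can have $2^l-1$ spurious limits (Example 13).
3. For $\varepsilon=t^2$, limits satisfying the MPVC-MFCQ are T-stationary however slowly the tolerance tends to zero (Corollary 15). This combines the advantages of the two theorems quoted from [5]. No convergent regularization by $C^1$ inequalities that retains the sign constraint can do so (Theorem 16). Corollary 15 has a counterpart for complementarity constraints (Theorem 18).

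Section 2 collects the definitions and the basic properties of the smoothing. Section 3 proves the sharp convergence results. Section 4 treats the choices $t=\varepsilon$ and $\varepsilon=O(t^2)$, and Section 5 concludes.

Throughout, $X$ is the feasible set of (1), $s_+=\max\{s,0\}$, and $I_g(z)=\{i:g_i(z)=0\}$. For nonnegative sequences, $x_k=o(y_k)$ means that $x_k\le\omega_ky_k$ for all large $k$, where $\omega_k\to0$. For large $k$, this forces $x_k=0$ whenever $y_k=0$.

## 2. Preliminaries

We begin with the nonlinear program

$$\min f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0.\tag{2}$$

*Definition 1* (see [4, 5]). Let $\tau\ge0$. A point $z$ is *$\tau$-stationary* for (2) if there are multipliers $\lambda,\mu$ such that, for all $i$ and $j$,

$$
\begin{gathered}
\Big\|\nabla f(z)+\sum_i\lambda_i\nabla g_i(z)+\sum_j\mu_j\nabla h_j(z)\Big\|_\infty\le\tau,\\
g_i(z)\le\tau,\quad \lambda_i\ge-\tau,\quad |\lambda_ig_i(z)|\le\tau,\quad |h_j(z)|\le\tau .
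\end{gathered}
$$

A point is *strictly feasible* if $g(z)<0$ and $h(z)=0$. The Mangasarian-Fromovitz constraint qualification (MFCQ) fails at a feasible point $z$ exactly when $\sum\lambda_i\nabla g_i(z)+\sum\mu_j\nabla h_j(z)=0$ for some $(\lambda,\mu)\ne0$ with $\lambda\ge0$ supported in $I_g(z)$.

For $\bar z\in X$ we use the index sets $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$. The first subscript is the sign of $H_i(\bar z)$ and the second is the sign of $G_i(\bar z)$. We put $I_0=I_{0+}\cup I_{00}\cup I_{0-}$. For $(a,b)$ with $b\ge0$ and $ab\le0$, let $W(a,b)$ be the set of pairs $(u,v)$ satisfying

$$
\begin{cases}
u=0,\ v=0 & \text{if } b>0,\ a<0,\\
u\ge0,\ v=0 & \text{if } b>0,\ a=0,\\
u=0,\ v\ge0 & \text{if } b=0,\ a<0,\\
u=0 & \text{if } b=0,\ a>0,\\
u\ge0 & \text{if } b=0,\ a=0.
\end{cases}
$$

We call $y=(\lambda,\mu,u,v)$ *admissible* at $\bar z$ if $\lambda\ge0$ is supported in $I_g(\bar z)$ and $(u_i,v_i)\in W(G_i(\bar z),H_i(\bar z))$ for all $i$. We write

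$$L(z)y=\sum_i\lambda_i\nabla g_i(z)+\sum_j\mu_j\nabla h_j(z)+\sum_iu_i\nabla G_i(z)-\sum_iv_i\nabla H_i(z).$$

*Definition 2* (see [1, 5, 7, 10]). A point $\bar z\in X$ is *weakly stationary* if $\nabla f(\bar z)+L(\bar z)y=0$ for some admissible $y$. It is *T-stationary* if $y$ can be chosen with $u_iv_i\le0$ on $I_{00}$. It is *strongly stationary* if $y$ can be chosen with $u_i=0$ and $v_i\ge0$ on $I_{00}$.

*Definition 3* (see [1, 3, 5]). The *MPVC-MFCQ* holds at $\bar z\in X$ if $L(\bar z)y=0$ has no nonzero admissible solution. The weaker *VC-MFCQ* holds if it has no nonzero admissible solution with $u_i=0$ on $I_{00}$.

By Motzkin's theorem (see [3, Lemma 6]), the VC-MFCQ has the following equivalent form. The gradients $\nabla h_j(\bar z)$ and $\nabla H_i(\bar z)$, $i\in I_{0+}\cup I_{00}$, are linearly independent, and some $d$ orthogonal to all of them satisfies

$$\nabla g_i(\bar z)^Td<0\ \ (i\in I_g(\bar z)),\quad \nabla H_i(\bar z)^Td>0\ \ (i\in I_{0-}),\quad \nabla G_i(\bar z)^Td<0\ \ (i\in I_{+0}).\tag{3}$$

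Next we describe the method. Fix a convex $C^2$ function $P:R\to R$ with

$$P(0)=\tfrac12,\qquad P''(0)>0,\qquad P(s)-s_+\to0\quad(|s|\to\infty).$$

These are smoothings of the plus function in the spirit of [11]. The normalization of $P(0)$ only fixes the scale of the smoothing parameter. Define

$$\rho_\varepsilon(a,b)=\varepsilon P(ab/\varepsilon)+\varepsilon P(-b/\varepsilon),\qquad r_{\varepsilon,i}(z)=\rho_\varepsilon(G_i(z),H_i(z)).$$

For $0<\varepsilon\le t$, the smoothing-regularization problem $R(\varepsilon,t)$ is

$$\min f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad r_{\varepsilon,i}(z)\le t\quad(i=1,\dots,l).$$

The problem studied in [2, 3] is $R(\varepsilon,\varepsilon)$ with $P(s)=(s+\sqrt{s^2+1})/2$. The restriction $t\ge\varepsilon$ ensures that $X$ remains feasible. A smaller $t$ would exclude every point with $H_i=0$, because $\rho_\varepsilon(a,0)=\varepsilon$.

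*Definition 4* (see [2]). Let $\varepsilon_k\to0$. A sequence $z_k\to\bar z\in X$ is *asymptotically nondegenerate* if, for each $i\in I_{+0}\cup I_0$, zero is not an accumulation point of $\{\nabla r_{\varepsilon_k,i}(z_k)\}$.

Our estimates use the two functions

$$Q(s)=sP'(-s),\qquad E(s)=\tfrac12-P(s)+sP'(s).$$

**Lemma 5.** *The following statements hold.*

*(a) $P'$ is nondecreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$. Moreover, $0<P'(0)<1$ and $s_+\le P(s)\le s_++\frac12$.*

*(b) $Q\le\frac12$ on $R$, $Q\ge0$ on $[0,\infty)$, and $Q(s)\to0$ as $s\to+\infty$.*

*(c) There are $c_1,c_2>0$ such that $E(s)\ge c_1\min\{1,s^2\}$ for all $s$, and $E(s)\le c_2s^2$ for $|s|\le1$.*

*(d) With $\beta=b/\varepsilon$, we have*

$$\partial_a\rho_\varepsilon=bP'(a\beta),\qquad \partial_b\rho_\varepsilon=aP'(a\beta)-P'(-\beta),\tag{4}$$

$$t-\rho_\varepsilon+b\,\partial_b\rho_\varepsilon=t-\varepsilon+\varepsilon\big(E(a\beta)+E(-\beta)\big),\tag{5}$$

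$$\rho_\varepsilon(a,b)\ge\varepsilon+P'(0)(a-1)b.\tag{6}$$

*Proof.* The limits of $P'$ follow from convexity and the asymptotes of $P$, and $P''(0)>0$ then gives $0<P'(0)<1$. The bounds on $P$ hold because $P(s)$ is nondecreasing and $P(s)-s$ is nonincreasing.

Convexity gives $Q(s)\le P(0)-P(-s)$ and $Q(s)\le2(P(-s/2)-P(-s))$, which proves (b).

Since $E(s)=\int_0^s\xi P''(\xi)\,d\xi$, the function $E$ does not decrease as $s$ moves away from zero, and $E(s)/s^2\to P''(0)/2$ as $s\to0$. This proves (c).

Formulas (4) and (5) follow by differentiation and substitution. Finally, (6) is the tangent inequality at $b=0$ for the convex function $\rho_\varepsilon(a,\cdot)$. □

## 3. Sharp Inexact Convergence Properties

In this section $0<\varepsilon_k\le t_k\to0$, and we put

$$\eta_k=\frac{t_k}{\varepsilon_k}-1\ge0 .$$

The analysis rests on a lemma about a single vanishing constraint. Its main ingredient is identity (5), which turns approximate complementarity into a bound on the multiplier.

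**Lemma 6.** *Let $(a_k,b_k)\to(a,b)$ with $b\ge0$ and $ab\le0$. Let $\gamma_k\ge0$ and $0\le\sigma_k\to0$ satisfy $\gamma_k(t_k-\rho_{\varepsilon_k}(a_k,b_k))\le\sigma_k$. Assume that*

$$u_k:=\gamma_k\,\partial_a\rho_{\varepsilon_k}(a_k,b_k)\to u,\qquad v_k:=-\gamma_k\,\partial_b\rho_{\varepsilon_k}(a_k,b_k)\to v .$$

*(a) If $(a,b)\ne(1,0)$, or if $\sigma_k=o(\sqrt{\eta_k})$, then $(u,v)\in W(a,b)$.*

*(b) If $(a,b)=(0,0)$ and $\sigma_k=o(t_k/\sqrt{\varepsilon_k})$, then $uv\le0$.*

*(c) If $b=0$ and $\liminf\|\nabla\rho_{\varepsilon_k}(a_k,b_k)\|>0$, then $u=0$. If also $a\le0$, then $v\ge0$.*

*Proof.* Put $\beta_k=b_k/\varepsilon_k$ and $\kappa_k=\gamma_k\varepsilon_k$. Multiplying (5) by $\gamma_k$ and using Lemma 5(c), we get

$$\kappa_k\big(\eta_k+c_1\min\{1,\beta_k^2\}\big)\le\sigma_k-b_kv_k.\tag{7}$$

By (4), we have $u_k=\kappa_k\beta_kP'(a_k\beta_k)$ and

$$a_ku_k=-\kappa_kQ(-a_k\beta_k),\qquad a_ku_k+b_kv_k=\kappa_kQ(\beta_k).\tag{8}$$

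We prove (a) in four cases, passing to subsequences when convenient.

*Case 1: $b>0$.* Here $\beta_k\to+\infty$, so $u\ge0$, and $\kappa_k$ is bounded by (7). The second identity in (8) gives $au+bv=0$. If $a=0$, then $v=0$. If $a<0$, the first identity gives $u=0$, and hence $v=0$.

*Case 2: $b=0$, $a<0$.* For large $k$ we have $v_k\ge\gamma_k|a_k|P'(a_k\beta_k)\ge0$. Thus $v\ge0$ and $|u_k|\le|b_k/a_k|v_k\to0$.

*Case 3: $b=0$, $a>0$.* We must show that $u=0$. Suppose first that $\beta_k$ has constant sign and stays away from zero. Then (7) gives $\kappa_k\to0$. Since $0\le Q\le\frac12$ on $[0,\infty)$, we obtain $au=0$ from the first identity in (8) if $\beta_k<0$, and from the second if $\beta_k>0$.

It remains to consider $\beta_k\to0$. Then $\partial_b\rho_{\varepsilon_k}(a_k,b_k)\to P'(0)(a-1)$. If $a\ne1$, it follows that $\gamma_k$ is bounded, so $|u_k|\le\gamma_k|b_k|\to0$. If $a=1$, we have $\sigma_k\le\omega_k\sqrt{\eta_k}$ with $\omega_k\to0$. Either $\beta_k=0$ and $u_k=0$, or (7) gives, for large $k$,

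$$|u_k|\le\kappa_k|\beta_k|\le\frac{\omega_k\sqrt{\eta_k}\,|\beta_k|+\varepsilon_k\beta_k^2|v_k|}{\eta_k+c_1\beta_k^2}\le\frac{\omega_k}{2\sqrt{c_1}}+\frac{\varepsilon_k|v_k|}{c_1}.$$

The right-hand side tends to zero.

*Case 4: $a=b=0$.* Suppose that $u\neq0$. Since $|u_k|\le\gamma_k|b_k|$, we have $\gamma_k\to\infty$. Hence $v_k/\gamma_k\to0$, and (4) gives $P'(-\beta_k)\to0$. As $P'(0)>0$, there is $\delta\in(0,1]$ with $\beta_k\ge\delta$ for large $k$. In particular, $u>0$. This completes (a).

For (b), suppose that $uv>0$. By Case 4, we have $u>0$, $v>0$, and $\beta_k\ge\delta$ for large $k$. Thus $b_kv_k>0$, and (7) yields $\gamma_kt_k=\kappa_k(1+\eta_k)\le C\sigma_k$ for some constant $C$. By (8) and Lemma 5(b),

$$u_kv_k=\gamma_k^2\varepsilon_kP'(a_k\beta_k)\big(Q(\beta_k)+Q(-a_k\beta_k)\big)\le\gamma_k^2\varepsilon_k\le C^2\frac{\sigma_k^2\varepsilon_k}{t_k^2}\to0,$$

which is a contradiction.

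In (c), the sequence $\gamma_k$ is bounded. The assertions follow from $|u_k|\le\gamma_k|b_k|$ and $v_k\ge-\gamma_k(a_k)_+$. □

Given multipliers $(\lambda,\mu,\gamma)$ for $R(\varepsilon,t)$ at $z$, we form the *associated vector* $y=(\lambda,\mu,u,v)$ by

$$u_i=\gamma_i\,\partial_a\rho_\varepsilon(G_i(z),H_i(z)),\qquad v_i=-\gamma_i\,\partial_b\rho_\varepsilon(G_i(z),H_i(z)).$$

The gradient of the Lagrangian of $R(\varepsilon,t)$ is then $\nabla f(z)+L(z)y$. We first locate the points at which the subproblems are singular.

**Theorem 7.** *Let the MPVC-MFCQ hold at $\bar z\in X$. There are a neighborhood $U$ of $\bar z$ and $\bar t>0$ with the following property. For $0<\varepsilon\le t\le\bar t$, the MFCQ fails at a feasible point $z\in U$ of $R(\varepsilon,t)$ if and only if*

$$t=\varepsilon\quad\text{and}\quad(G_i(z),H_i(z))=(1,0)\ \text{ for some } i.\tag{9}$$

*Proof.* Under (9), the $i$th regularized constraint is active and has zero gradient by (4). Hence the MFCQ fails.

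For the converse, note that $\rho_\varepsilon(a,b)=t$ and $\partial_b\rho_\varepsilon(a,b)=0$ force $t=\varepsilon$ and $b=0$ by (5), and then $a=1$ by (4).

If the assertion were false, there would be $\varepsilon_k\le t_k\to0$ and feasible points $z_k\to\bar z$ at which both the MFCQ and (9) fail. Choose nonzero multipliers that certify the failure of the MFCQ. Their associated vectors satisfy $L(z_k)y_k=0$, and $y_k\ne0$ by the preceding observation. After scaling and passing to a subsequence, $y_k\to y\ne0$. Lemma 6(a), applied with $\sigma_k=0$, shows that $y$ is admissible. Since $L(\bar z)y=0$, this contradicts the MPVC-MFCQ. □

*Remark 8.* Theorem 12 of [3] obtains the MFCQ from the weaker VC-MFCQ, but only along asymptotically nondegenerate sequences. That hypothesis excludes the points (9). Note that these points do not move as $\varepsilon\to0$, and that they are the same for every $P$.

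We now turn to convergence.

**Theorem 9.** *Let $0\le\tau_k\to0$, and let $z_k\to\bar z$ be $\tau_k$-stationary points of $R(\varepsilon_k,t_k)$ with multipliers $(\lambda^k,\mu^k,\gamma^k)$. Put*

$$\sigma_k=\max_i\,(\gamma_i^k)_+\,\big(t_k-r_{\varepsilon_k,i}(z_k)\big)_+\le\tau_k .$$

*Then $\bar z\in X$, and the following statements hold.*

*(a) If the MPVC-MFCQ holds at $\bar z$ and $\sigma_k=o(\sqrt{\eta_k})$, then $\bar z$ is weakly stationary.*

*(b) If, in addition, $\sigma_k=o(t_k/\sqrt{\varepsilon_k})$, then $\bar z$ is T-stationary.*

*(c) If the VC-MFCQ holds at $\bar z$ and $\{z_k\}$ is asymptotically nondegenerate, then $\bar z$ is strongly stationary.*

*Proof.* By Lemma 5(a),

$$(G_i(z_k)H_i(z_k))_++(-H_i(z_k))_+\le r_{\varepsilon_k,i}(z_k)\le t_k+\tau_k.$$

Together with the conditions on $g$ and $h$, this gives $\bar z\in X$.

The gradients $\nabla r_{\varepsilon_k,i}(z_k)$ are bounded by (4). We may therefore replace $\lambda^k$ and $\gamma^k$ by their positive parts, and the associated vectors still satisfy

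$$\nabla f(z_k)+L(z_k)y_k\to0.\tag{10}$$

Also, $\lambda_i^k\to0$ for $i\notin I_g(\bar z)$.

Let $K$ be the cone of admissible vectors that satisfy the sign conditions of the claimed type of stationarity. Put $N_k=\max\{1,\|y_k\|\}$. By Lemma 6, applied to $\gamma_i^k/N_k$, every accumulation point of $y_k/N_k$ lies in $K$. For (a) and (b) we use the corresponding parts of the lemma. For (c) we use part (a) when $H_i(\bar z)>0$, and part (c) when $i\in I_0$. The latter applies because $\|\nabla r_{\varepsilon_k,i}(z_k)\|$ is at most a constant times $\|\nabla\rho_{\varepsilon_k}(G_i(z_k),H_i(z_k))\|$.

If $\{y_k\}$ were unbounded, dividing (10) by $N_k$ would give a nonzero $y\in K$ with $L(\bar z)y=0$. The assumed constraint qualification excludes this. Hence $\{y_k\}$ has an accumulation point $y\in K$, and $\nabla f(\bar z)+L(\bar z)y=0$ by (10). □

*Remark 10.* Part (c) extends Theorem 15 of [3] to inexact solutions, and the normalization argument is the standard one used there. The failures described below occur along sequences that are not asymptotically nondegenerate, so they do not contradict [2, 3].

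If the multipliers vanish on strictly satisfied constraints, then $\sigma_k=0$. This is the case for exact KKT points and for quadratic penalty methods. Part (b) then applies even when $t_k=\varepsilon_k$, without asymptotic nondegeneracy.

The next theorem shows that both thresholds are exact. For a given MPVC, call $\bar z$ a *regular limit* if the MPVC-MFCQ holds at $\bar z$ and $\bar z$ is the limit, along an infinite set of indices $k$, of $\tau_k$-stationary points of $R(\varepsilon_k,t_k)$.

**Theorem 11.** *Let $0<\varepsilon_k\le t_k\to0$ and $0<\tau_k\to0$ be given.*

*(a) All regular limits of all MPVCs are weakly stationary if and only if*

$$\tau_k=o\Big(\sqrt{t_k/\varepsilon_k-1}\Big).\tag{11}$$

*(b) All regular limits of all MPVCs are T-stationary if and only if (11) holds and*

$$\tau_k=o\big(t_k/\sqrt{\varepsilon_k}\big).\tag{12}$$

*When a condition fails, there is a counterexample with two variables, linear data, and strictly feasible iterates.*

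*Proof.* Sufficiency follows from Theorem 9. For necessity, take $G(z)=z_1$ and $H(z)=z_2$ on $R^2$, with no other constraints. The MPVC-MFCQ holds at every feasible point.

*Suppose that (11) fails.* Then $\eta_k\le C\tau_k^2$ along a subsequence, for some $C>0$. For large $k$, the function

$$a\mapsto aP'(a\tau_k)-P'(-\tau_k)$$

is negative at $0$ and positive at $1$. Let $a_k\in(0,1)$ be a zero. Then $a_k=P'(-\tau_k)/P'(a_k\tau_k)\to1$. At the point $(a_k,\varepsilon_k\tau_k)$, formulas (4) and (5) and Lemma 5(c) give

$$\partial_b\rho_{\varepsilon_k}=0,\qquad \partial_a\rho_{\varepsilon_k}\ge P'(0)\varepsilon_k\tau_k,\qquad 0<t_k-\rho_{\varepsilon_k}\le(C+2c_2)\varepsilon_k\tau_k^2 .$$

Take $f(z)=-cz_1$ with $c=P'(0)/(C+2c_2)$, and let $\gamma_k=c/\partial_a\rho_{\varepsilon_k}$. The gradient of the Lagrangian vanishes, and $0<\gamma_k(t_k-\rho_{\varepsilon_k})\le\tau_k$. These points are therefore strictly feasible and $\tau_k$-stationary. Their limit $(1,0)$ is not weakly stationary, since the stationarity equation requires $u=c\ne0$.

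*Suppose that (12) fails.* Then $t_k/\sqrt{\varepsilon_k}\le C\tau_k$ along a subsequence. Fix $s>0$ with $P'(-s)>0$. Since $0\le Q(\varepsilon_k^{-1/2})\to0$, for large $k$ there is $\xi_k\in[0,s]$ such that

$$(s-\xi_k)P'(-\xi_k)=Q(\varepsilon_k^{-1/2}).$$

At the point $\sqrt{\varepsilon_k}\,(-\xi_k,1)$ we have

$$0\le\rho_{\varepsilon_k}<\varepsilon_k,\qquad \nabla\rho_{\varepsilon_k}=\sqrt{\varepsilon_k}\,P'(-\xi_k)\,(1,-s).$$

Take $f(z)=c(sz_2-z_1)$ with $c=P'(-s)/C$, and let $\gamma_k=c/(\sqrt{\varepsilon_k}P'(-\xi_k))$. The gradient of the Lagrangian vanishes, and

$$0<\gamma_k(t_k-\rho_{\varepsilon_k})\le\gamma_kt_k\le\tau_k.$$

These points converge to the origin. The unique multipliers there are $u=c$ and $v=cs$, so the origin is not T-stationary. □

## 4. Two Extreme Choices of the Parameters

We first consider the original choice $t=\varepsilon$, for which (11) fails for all positive tolerances. The reason is geometric. By (6),

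$$r_{\varepsilon,i}(z)<\varepsilon\quad\Longrightarrow\quad(G_i(z)-1)H_i(z)<0.\tag{13}$$

For $S\subseteq\{1,\dots,l\}$, let $C_S(\varepsilon)$ consist of the strictly feasible points of $R(\varepsilon,\varepsilon)$ with $G_i>1$ for $i\in S$ and $G_i<1$ for $i\notin S$. By (13), these sets partition the strictly feasible set. A continuous path of strictly feasible points cannot change $S$, even if $\varepsilon$ varies along it.

Let $\mathrm{MPVC}_S$ be problem (1) with the additional ordinary constraints

$$G_i(z)\ge1\quad(i\in S),\qquad G_i(z)\le1\quad(i\notin S).\tag{14}$$

The next theorem shows that points of $C_S(\varepsilon)$ approximate this problem instead of (1).

**Theorem 12.** *Let $0<\varepsilon_k\to0$ and $0<\tau_k\to0$, and fix $S$.*

*(a) Let $z_k\in C_S(\varepsilon_k)$ be $\tau_k$-stationary for $R(\varepsilon_k,\varepsilon_k)$, with $z_k\to\bar z$. Then $\bar z$ is feasible for $\mathrm{MPVC}_S$. If that problem satisfies the MPVC-MFCQ at $\bar z$, then $\bar z$ is weakly stationary for it.*

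*(b) Let $\bar z$ be a strict local minimizer of $\mathrm{MPVC}_S$ at which that problem satisfies the VC-MFCQ. Then, for large $k$, the barrier function*

$$B_k(z)=f(z)-\tau_k\sum_{i=1}^m\log(-g_i(z))-\tau_k\sum_{i=1}^l\log\Big(1-\frac{r_{\varepsilon_k,i}(z)}{\varepsilon_k}\Big)$$

*has a local minimizer $z_k\in C_S(\varepsilon_k)$ subject to $h=0$, such that $z_k\to\bar z$. These points are $\tau_k$-stationary for $R(\varepsilon_k,\varepsilon_k)$.*

*Proof.* (a) Feasibility follows from Theorem 9 and continuity. Form $y_k$ as in the proof of that theorem. For indices with $(G_i(\bar z),H_i(\bar z))\neq(1,0)$, Lemma 6(a) applies without a condition on the tolerance.

For each remaining index, the bound in (14) is active at $\bar z$. By (4) and (13), we have $u_i^k\le0$ if $i\in S$ and $u_i^k\ge0$ if $i\notin S$. We may thus assign the multiplier $|u_i^k|$ to this bound and replace $u_i^k$ by zero, without changing (10). Since $(0,v)\in W(1,0)$ for every $v$, the normalization argument of Theorem 9 applies to $\mathrm{MPVC}_S$.

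(b) We adapt the classical barrier argument of [12] to the varying sets $C_S(\varepsilon_k)$. Let $U$ be a closed ball around $\bar z$ on which the $\nabla h_j$ are linearly independent and $\bar z$ is the unique minimizer of $\mathrm{MPVC}_S$.

We first construct comparison points. Put $J=I_{0+}\cup I_{00}$, and let $d$ be the vector in (3) for $\mathrm{MPVC}_S$. The implicit function theorem gives a $C^1$ map $x(s,w)$, defined near zero in $R\times R^J$, such that

$$x(0,0)=\bar z,\quad \partial_sx(0,0)=d,\quad h(x(s,w))=0,\quad H_i(x(s,w))=w_i\ \ (i\in J).$$

Fix a small $s>0$ and put $x_s=x(s,0)$. This point lies in the interior of $U$. It satisfies $g\le0$ and (14) strictly, and $G_i(x_s)<0<H_i(x_s)$ for $i\notin J$.

For $i\in J$ we have $G_i(x_s)\ne1$, so $\partial_b\rho_1(G_i(x_s),0)\ne0$. We can therefore choose $w_i$ with $\rho_1(G_i(x_s),w_i)<1$. The points $x^k=x(s,\varepsilon_kw)$ converge to $x_s$, and

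$$\frac{r_{\varepsilon_k,i}(x^k)}{\varepsilon_k}\to\begin{cases}\rho_1(G_i(x_s),w_i)<1,& i\in J,\\ 0,& i\notin J.\end{cases}$$

Hence $x^k\in C_S(\varepsilon_k)\cap U$ for large $k$, and $B_k(x^k)\to f(x_s)$.

On $C_S(\varepsilon_k)\cap U$, each barrier term is bounded below and tends to $+\infty$ as its constraint becomes active. By (13), a strictly feasible limit of points of $C_S(\varepsilon_k)$ remains in that set. Thus $B_k$ has compact level sets in $C_S(\varepsilon_k)\cap U$ and attains its minimum there at some $z_k$.

Since $r_{\varepsilon_k,i}\ge0$, we have $B_k\ge f-C\tau_k$ on this set, with $C$ independent of $k$. Therefore $\limsup f(z_k)\le f(x_s)$. Letting $s\downarrow0$ gives $\limsup f(z_k)\le f(\bar z)$. Every accumulation point of $\{z_k\}$ lies in $U$ and is feasible for $\mathrm{MPVC}_S$, so $z_k\to\bar z$.

For large $k$, the point $z_k$ is interior to $U$ and hence is a local minimizer of $B_k$ subject to $h=0$. The Lagrange multiplier rule shows that it is $\tau_k$-stationary, with $\lambda_i^k=-\tau_k/g_i(z_k)$ and $\gamma_i^k=\tau_k/(\varepsilon_k-r_{\varepsilon_k,i}(z_k))$. □

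*Example 13.* Let $z=(a,b)\in R^l\times R^l$, $G_i(z)=a_i$, $H_i(z)=b_i$, and

$$f(z)=\sum_{i=1}^l\big((a_i+1)^2+(b_i+1)^2\big).$$

Problem (1) and every $\mathrm{MPVC}_S$ satisfy the MPVC-MFCQ at all feasible points. Since $\partial f/\partial b_i>0$ on $X$, weak stationarity forces $b=0$ in each of these problems. The conditions on $u_i$ then show that (1) has exactly one weakly stationary point, namely its global minimizer $a_i=-1$, $b_i=0$.

In the same way, the only weakly stationary point of $\mathrm{MPVC}_S$ is its strict global minimizer $z^S$, given by

$$b=0,\qquad a_i=1\ \ (i\in S),\qquad a_i=-1\ \ (i\notin S).$$

By Theorem 12, every bounded sequence of $\tau_k$-stationary points in $C_S(\varepsilon_k)$ converges to $z^S$, and local minimizers of $B_k$ provide such a sequence. The $2^l-1$ points $z^S$ with $S\ne\emptyset$ are not weakly stationary for (1).

If $(a_i+1)^2$ is replaced by $(a_i-2)^2$, Theorem 12(b) gives a spurious limit for $S=\emptyset$. This is the set that contains all starting points with $G<0<H$.

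*Remark 14.* Theorem 12 concerns the points returned by a solver, and a solver that takes long or infeasible steps may change $S$. Also, the choice $t_k=\varepsilon_k+\tau_k$ satisfies both (11) and (12). A code that relaxes inequalities by its own tolerance can therefore hide the defect.

We turn to the other extreme, where the smoothing is much finer than the regularization.

**Corollary 15.** *Let $0<\varepsilon_k\le t_k\to0$. The following statements are equivalent.*

*(a) For every positive sequence $\tau_k\to0$, all regular limits of all MPVCs are T-stationary.*

*(b) $\varepsilon_k=O(t_k^2)$.*

*Proof.* Under (b), $t_k/\varepsilon_k\to\infty$ and $t_k/\sqrt{\varepsilon_k}$ stays away from zero. Hence (11) and (12) hold for every $\tau_k\to0$. If (b) fails, then $t_k/\sqrt{\varepsilon_k}\to0$ along a subsequence. Taking $\tau_k=t_k/\sqrt{\varepsilon_k}$ on this subsequence, and $\tau_k=1/k$ elsewhere, violates (12). □

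This property depends on the fact that $r_{\varepsilon,i}$ absorbs the constraint $H_i\ge0$. To show this, we use the following result of [13], which needs no constraint qualification: for every $\tau>0$, every neighborhood of a local minimizer of (2) contains a $\tau$-stationary point.

**Theorem 16.** *Consider (1) on $R^2$ with $f(z)=z_2-z_1$, $G(z)=z_1$, $H(z)=z_2$, and no other constraints. Suppose that it is approximated by the programs*

$$\min f(z)\quad\text{s.t.}\quad -H(z)-\delta_k\le0,\quad c^k(z)\le0,\tag{15}$$

*where $\delta_k\to0$ and each $c^k$ is a finite vector of $C^1$ functions. Assume that their feasible sets $X_k$ converge to $X$ in the Painlevé-Kuratowski sense. Then there are $\tau_k\to0$ and, for large $k$, $\tau_k$-stationary points of (15) that converge to the origin. The origin satisfies the MPVC-MFCQ but is not T-stationary.*

*Proof.* The gradients of $G$ and $H$ are linearly independent, and the multipliers at the origin are $u=v=1$. This proves the last assertion.

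Fix $s>0$. Let $\phi(z)=-z_1+(z_2-s)^2$, and let $U$ be the closed ball of radius $s/2$ around $(0,s)$. The center is the unique minimizer of $\phi$ on $X\cap U$. Since $X_k\to X$, minimizers of $\phi$ on $X_k\cap U$ exist for large $k$ and converge to $(0,s)$. They are eventually local minimizers of $\phi$ on $X_k$.

By the result quoted from [13], there are points $x^k\to(0,s)$ that are $(1/k)$-stationary for (15) with objective $\phi$. Increase the multiplier of the first constraint by one. Since $\nabla f-\nabla\phi(x^k)\to\nabla H$ and $H(x^k)+\delta_k\to s$, the point $x^k$ is $2s$-stationary for (15) for all large $k$. A diagonal choice with $s\downarrow0$ gives the required sequence. □

*Remark 17.* The MPVC-MFCQ in Corollary 15 cannot be replaced by a condition that all affine data satisfy, such as a constant rank condition. Take $f(z)=-z_1$, $G(z)=z_1$, and $H(z)=h(z)=z_2$. For $t_k>\varepsilon_k$, there is $b_k\in(0,t_k/2]$ with $\rho_{\varepsilon_k}(2,b_k)=t_k$. The point $(2,b_k)$ is $t_k$-stationary, with $\gamma_k=1/\partial_a\rho_{\varepsilon_k}$ and $\mu_k=-\gamma_k\partial_b\rho_{\varepsilon_k}$. Its limit $(2,0)$ is not weakly stationary.

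Finally, consider the mathematical program with complementarity constraints (MPCC) obtained by adding $G_i(z)\ge0$ to (1). We regularize it by using

$$\tilde\rho_\varepsilon(a,b)=\rho_\varepsilon(a,b)+\varepsilon P(-a/\varepsilon)$$

in place of $\rho_\varepsilon$, and call the resulting problem $\tilde R(\varepsilon,t)$.

A feasible point $\bar z$ of the MPCC is *C-stationary* if

$$\nabla f(\bar z)+\sum_i\lambda_i\nabla g_i(\bar z)+\sum_j\mu_j\nabla h_j(\bar z)-\sum_iu_i\nabla G_i(\bar z)-\sum_iv_i\nabla H_i(\bar z)=0,$$

where $\lambda\ge0$, $\lambda^Tg(\bar z)=0$, and $u_iG_i(\bar z)=v_iH_i(\bar z)=0$ and $u_iv_i\ge0$ for all $i$. The *MPCC-MFCQ* states that this system has only the zero solution when $\nabla f(\bar z)$ and the conditions $u_iv_i\ge0$ are deleted.

**Theorem 18.** *Let $0<t_k\to0$, $0<\varepsilon_k=O(t_k^2)$, and $0\le\tau_k\to0$. Let $z_k\to\bar z$ be $\tau_k$-stationary points of $\tilde R(\varepsilon_k,t_k)$. Then $\bar z$ is feasible for the MPCC. If the MPCC-MFCQ holds at $\bar z$, then $\bar z$ is C-stationary.*

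*Proof.* Lemma 5(a) gives

$$0\le\tilde\rho_\varepsilon(a,b)-\big((ab)_++(-a)_++(-b)_+\big)\le\tfrac32\varepsilon,\tag{16}$$

which implies feasibility. By the normalization argument of Theorem 9, it is enough to verify the sign conditions for one constraint.

Let $(a_k,b_k)\to(a,b)$ with $a,b\ge0$ and $ab=0$. Write $\tilde\rho_k=\tilde\rho_{\varepsilon_k}(a_k,b_k)$ and $q_k=P'(a_kb_k/\varepsilon_k)$. Suppose that $\gamma_k\ge0$, $\gamma_k(t_k-\tilde\rho_k)\le\tau_k$, and

$$u_k=\gamma_k\big(P'(-a_k/\varepsilon_k)-b_kq_k\big)\to u,\qquad v_k=\gamma_k\big(P'(-b_k/\varepsilon_k)-a_kq_k\big)\to v.$$

By Lemma 5(b), $P'(-a_k/\varepsilon_k)\le\varepsilon_k/(2a_k)$ whenever $a_k>0$.

Assume first that $a>0=b$. Then $|u_k|\le C\gamma_k(\varepsilon_k+|b_k|)$. If $\tilde\rho_k\le t_k/2$ along a subsequence, then $\gamma_k\le2\tau_k/t_k$ there, and $|b_k|=O(t_k)$ by (16). Hence $u=0$. Otherwise, (16) and $\varepsilon_k=o(t_k)$ give $|b_k|/\varepsilon_k\to\infty$. The factor multiplying $\gamma_k$ in $v_k$ can then accumulate only at $1$ or $-a$. Thus $\gamma_k$ is bounded, and again $u=0$. By symmetry, $b>0$ implies $v=0$.

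Now let $a=b=0$, and suppose that $uv<0$. By symmetry, we may assume $u>0>v$. Since $v_k\ge-\gamma_k|a_k|$, we have $\gamma_k\to\infty$. Consequently, $P'(-a_k/\varepsilon_k)$ and $P'(-b_k/\varepsilon_k)$ tend to zero. For large $k$, it follows that $a_k,b_k>0$ and $q_k\ge P'(0)$.

The inequality $u_k>0$ now gives $P'(0)a_kb_k\le\varepsilon_k/2$. By (16), $\tilde\rho_k=O(\varepsilon_k)$, so $\gamma_k\le2\tau_k/t_k$ for large $k$. Therefore

$$|u_kv_k|\le\frac{\gamma_k\varepsilon_k}{2a_k}\,\gamma_ka_k\le\frac{2\tau_k^2\varepsilon_k}{t_k^2}\to0,$$

which contradicts $uv<0$. □

*Remark 19.* The C-stationarity result of [4] for the inexact Scholtes relaxation ties the tolerance to the relaxation parameter. Theorem 18 gives the same type of stationarity under the MPCC-MFCQ with no such link.

## 5. Concluding Remarks

Under the MPVC-MFCQ, conditions (11) and (12) describe exactly which tolerances guarantee weakly stationary and T-stationary limits for the smoothing-regularization approach. Using one parameter for both smoothing and regularization places the right-hand side at a critical value of $\rho_\varepsilon$, and then no positive tolerances are safe. With $\varepsilon=t^2$, all tolerances tending to zero are safe.

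The second derivatives of $\rho_\varepsilon$ can be of order $1/\varepsilon$, so the latter choice may make the subproblems harder, and we make no claim about its numerical efficiency. It remains open whether approximate second-order conditions give M-stationary limits for this choice, again with no link between the tolerance and the parameters.
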